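# Sample Complexity of Adaptive Data Analysis with a Public Analyst: An Unconditional Lower Bound for Balanced Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answering $k$ adaptively chosen statistical queries takes about $\sqrt k$ samples in the worst case, while $\log k$ samples suffice for queries fixed in advance. The known lower bounds have one of two limitations. First, those that cover every mechanism use an analyst who already knows the population. Second, those that remove this advantage cover only a restricted family of mechanisms (Elder 2016a), or only polynomial-time mechanisms under a public-key assumption (Nissim et al. 2023). It has remained open whether an unrestricted mechanism can do better against an analyst who knows no more than it does.

We show that it cannot. We construct a prior over populations and a deterministic analyst, both disclosed to the mechanism, against which accuracy $\alpha$ on $k$ queries in $r$ rounds requires $\Omega(\min\{\sqrt k/\alpha,\ r/\alpha^2\})$ samples. No computational assumption is used. Up to logarithmic factors, the bound is optimal in $k$ and $r$ at constant accuracy, and in all parameters when $k\ge r^2/\alpha^2$. The analyst obtains the thresholds of a fingerprinting attack from the mechanism's own answers, and the prior censors the records that cross them. The domain is finite but doubly exponential in $k$.

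## 1. Introduction

Reusing data is routine in machine learning and in empirical science. A validation set is consulted after each change to a model, and a public benchmark guides the design of the next method tested on it. Later questions then depend on earlier answers, so the usual generalization bounds no longer apply.

*Adaptive data analysis* (Dwork et al. 2015a) models this practice as a game. A mechanism holds $n$ independent samples from a population, and an analyst asks for the population means of $k$ bounded functions, chosen one after another. At constant accuracy, differentially private mechanisms succeed with $\tilde O(\sqrt k)$ samples (Bassily et al. 2016). Hardt and Ullman (2014) proved that polynomially many samples are necessary, and Steinke and Ullman (2015) obtained the matching bound $\Omega(\sqrt k)$.

The analyst in these lower bounds chooses the population and remembers the secrets used to build it. She therefore knows the correct answer to each of her own questions. Elder (2016a) argued that the hardness might be an artifact of this asymmetry, and proposed a Bayesian model in which both parties know the prior and neither knows the population. Nissim et al. (2023) studied the same issue through *balanced* adversaries, in which the party choosing the population cannot communicate with the analyst.

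Neither work settles the case of an unrestricted mechanism. Elder's bound of roughly $k^{1/4}$ applies to a particular family of methods. The bound of Nissim et al. applies to polynomial-time mechanisms and assumes identity-based encryption. They also show that a balanced attack with the structure of the known ones implies key agreement, which is impossible against an unbounded eavesdropper. To our knowledge, the best lower bound for unrestricted mechanisms in either model was the nonadaptive one, $\Omega(\log k)$.

We close this exponential gap. Our starting observation is that a fingerprinting attack uses its knowledge of the population for two tasks: deciding which scores are unusually high, and making the high-scoring records useless to the mechanism. An accurate mechanism can be made to do the first task itself. The second can be built into the prior.

### 1.1. Our Contributions

**Table 1.** Lower bounds for $k$ queries at constant accuracy, on sufficiently large domains.

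| | Analyst | Mechanisms covered | Assumption | Samples |
|---|---|---|---|---|
| Hardt and Ullman (2014) | Knows the population | All | None | $\tilde\Omega(k^{1/3})$ |
| Steinke and Ullman (2015) | Knows the population | All | None | $\Omega(\sqrt k)$ |
| Nonadaptive bound | Public | All | None | $\Omega(\log k)$ |
| Elder (2016a) | Knows the prior | A restricted family | None | $\tilde\Omega(k^{1/4})$ |
| Nissim et al. (2023) | Balanced | Polynomial time | Identity-based encryption | $\tilde\Omega(\sqrt k)$ |
| **This paper** | **Public, deterministic** | **All** | **None** | $\boldsymbol{\Omega(\sqrt k)}$ |

**Summary of main contributions.** We prove that the $\sqrt k$ barrier persists when the analyst has no secrets at all, not even random coins. This determines the dependence on $k$ in both the Bayesian and the balanced model.

**Contribution I: an unconditional lower bound.** One prior and one deterministic analyst defeat every mechanism with $n\le c\sqrt k$ samples. With probability $1-O(e^{-c\sqrt k})$, some query with values in $[-1,1]$ is answered with error above $0.9$. The mechanism may simulate every possible interaction before it gives its first answer.

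**Contribution II: accuracy and rounds.** The same construction gives $\Omega(\min\{\sqrt k/\alpha,r/\alpha^2\})$. The first term equals the classical bound for an analyst who knows the population. The second shows that, when queries are plentiful, using a fresh subsample in each round is optimal up to a factor $\log k$.

**Contribution III: hard instances with censored records.** A record carries labels for every possible history of the interaction. Its labels are erased below any history in which its own score crosses a cutoff. The erasure rule never refers to the unknown parameters, so the posterior remains a product distribution. This lets us analyze an arbitrary mechanism by conditioning on its whole sample.

### 1.2. Related Works

**Mechanisms for adaptive queries.** Dwork et al. (2015a) and Bassily et al. (2016) derived accuracy from differential privacy. Dagan and Kur (2022) removed the logarithmic factors in $k$, and Blanc (2023) showed that subsampling can replace added noise. Nikolov and Tang (2026) gave bounds in terms of a factorization norm of the queries. These guarantees hold against every analyst. In the Bayesian model, Elder (2016b) showed that the posterior mean attains the nonadaptive rate under Dirichlet priors.

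**Lower bounds.** Beyond the works in Table 1, Lyu and Talwar (2025) studied the dependence on the domain size and the accuracy; see Gribelyuk et al. (2026) for a recent summary. Cohen et al. (2026) showed that deterministic *mechanisms* answer only a nearly linear number of queries against an unbounded analyst. Our result concerns the other player: a deterministic and disclosed *analyst* is as strong as any, in terms of $k$.

**Fingerprinting.** Our correlation scores come from fingerprinting codes (Boneh and Shaw 1998, Tardos 2008), brought to private data analysis by Bun et al. (2014). Removing a user once a running score is large follows Fiat and Tassa (2001) and Steinke and Ullman (2015). The identity behind Lemma 3 is a posterior form of the Beta fingerprinting lemma of Steinke and Ullman (2017). Dwork et al. (2015b) trace without knowing the population, but use an independent reference sample, which our analyst lacks. The principle that censoring based on observed data can be ignored in the likelihood is due to Rubin (1976). The new ingredients here are the cutoffs supplied by the mechanism and the prior that enforces them.

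### 1.3. Organization

Section 2 defines the game. Section 3 states the lower bound, describes the hard instances and proves the theorem from four lemmas. Section 4 gives a consequence for statistical query algorithms and discusses the scope of the result. Section 5 lists open questions, and the appendices prove the lemmas.

## 2. Problem Formulations

Let $P$ be a distribution on a finite set $\mathcal X$, whose elements we call records. A *statistical query* is a function $q:\mathcal X\to[-1,1]$, with value $P(q)=\mathbb E_{Z\sim P}[q(Z)]$.

A *mechanism* receives independent records $Z_1,\dots,Z_n\sim P$, where $n\ge1$, and interacts with an *analyst* for at most $r$ rounds. In each round the analyst submits a batch of queries, chosen using the earlier answers, and the mechanism returns a real number for each. There are at most $k$ queries in total, so $r=k$ is the fully adaptive case. The mechanism sees each query as a function on all of $\mathcal X$. It may be randomized, stateful and computationally unbounded.

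**Definition 1 (Accuracy).** A run is *$\alpha$-accurate* if every query $q$ receives an answer within $\alpha$ of $P(q)$.

**Definition 2 (Public adversary).** A *public adversary* consists of a finite domain $\mathcal X$, a prior $\Pi$ over distributions on $\mathcal X$, and a deterministic analyst whose only input is the sequence of answers. The population is drawn as $P\sim\Pi$. The mechanism may depend on all three components.

Let $n_{\rm pub}(k,r,\alpha)$ be the least $n$ such that, for every public adversary, some mechanism is $\alpha$-accurate with probability at least $2/3$. Let $n_{\rm std}(k,r,\alpha)$ be the least $n$ such that, on every finite domain, one mechanism achieves this for all populations and all analysts. Clearly $n_{\rm pub}\le n_{\rm std}$.

**Remark 1 (Relation to earlier models).** A public adversary is admissible in the Bayesian model of Elder (2016a). It is also a balanced adversary in the sense of Nissim et al. (2023), with no efficiency requirement on the sampler. Our lower bound therefore applies to both models.

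**Remark 2 (Order of quantifiers).** The adversary must be fixed before the mechanism. Otherwise one could hard-wire a bad population and its secrets into the analyst, and the asymmetry would return.

## 3. Lower Bound

Our main result is the following.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. For all integers $k,r\ge2$ and all $\alpha\in(0,0.9]$, there is a public adversary with at most $k$ queries and $r$ rounds such that every mechanism with*
$$
n\le c\cdot\min\left\{\frac{\sqrt k}{\alpha},\ \frac r{\alpha^2}\right\}
$$
*samples is $\alpha$-accurate with probability at most $3e^{-c\sqrt k}$.*

Bassily et al. (2016) proved $n_{\rm std}(k,k,\alpha)\le\sqrt k\,\mathrm{polylog}(k/\alpha)/\alpha^2$. Answering each round by empirical means on a fresh subsample gives $n_{\rm std}(k,r,\alpha)=O(r\log k/\alpha^2)$, by Hoeffding's inequality and a union bound. Theorem 1 matches these bounds as follows.

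**Corollary 1.** *Let $k$ exceed a universal constant and let $r\ge2$. Up to logarithmic factors in $k$, both $n_{\rm pub}$ and $n_{\rm std}$ are of order*

1. *$\min\{\sqrt k,r\}$, for each fixed $\alpha\in(0,0.9]$;*
2. *$r/\alpha^2$, uniformly over $\alpha\in(0,0.9]$ with $k\ge r^2/\alpha^2$.*

**Remark 3 (The fully adaptive case).** For fixed $\alpha$, the mechanism of Dagan and Kur (2022) uses $O(\sqrt k)$ samples. Hence $n_{\rm pub}(k,k,\alpha)=\Theta(\sqrt k)$, with no logarithmic gap.

### 3.1. Main Idea and Proof Sketch of Theorem 1

In a fingerprinting attack, each record has many random labels with unknown biases. The analyst asks for the biases and scores each record by the correlation of its labels with the signs of the answers. After $K$ such queries, most population scores lie within $O(\sqrt K)$ of their mean. Accuracy forces the sample's centered scores to add up to $\Omega(K/\alpha)$. If each record is retired when its centered score exceeds $O(\sqrt K)$, then $n\sqrt K\gtrsim K/\alpha$.

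A public analyst faces three obstacles to running this attack.

1. *She does not know the mean score.* Adding up the earlier answers estimates it only to within about $\alpha K$. Instead, she asks for the distribution function of the score on a grid. Since the score is concentrated, answers of constant accuracy locate its mean to within $O(\sqrt K)$.

2. *She cannot hide anything from the mechanism.* A query that ignores a retired record does not prevent the mechanism from reading that record. We therefore give each history its own independent biases, and omit a record's labels at the histories where it is retired. Its labels at other histories do not help to estimate these biases.

3. *The mechanism can look ahead.* It may steer toward histories with convenient labels. There are only $4^K$ histories, which is few enough for two union bounds (Lemmas 1 and 4). The remaining estimate (Lemma 3) holds conditionally on the whole sample, so steering cannot affect it.

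### 3.2. Hard Instances

We will take $c=2^{-80}/300$. The theorem is then trivial for $k<200$, so assume $k\ge200$. Set
$$
R=\min\left\{\lfloor r/2\rfloor,\ \lfloor\sqrt{k/2}\rfloor\right\},\qquad \ell=\left\lfloor\frac{k}{2R}\right\rfloor,\qquad K=R\ell,\qquad B=5\sqrt K .
$$
Then $\ell\ge\max\{R,10\}$ and $k/4\le K\le k/2$. Let $G$ be the set of integer multiples of $B$ in $[-K,K+2B]$. Since $\sqrt K\le\ell$, we have $|G|\le 0.4\sqrt K+3\le\ell$.

**The tree.** A *move* is a pair $(x,\tau)\in\{-1,1\}^\ell\times G$. A *path* is a sequence of $R$ moves, and a *node* is a sequence of fewer than $R$ moves. Let $V$ be the set of nodes. There are at most $(2^\ell\ell)^R\le4^K$ paths. Given a path $(x_t,\tau_t)_{t\le R}$, we write $v_t$ for the node formed by its first $t-1$ moves.

**The domain.** Let $\mathcal X$ be the set of functions $z:V\to\{-1,0,1\}^\ell$. Along a path, the *score* of $z$ is
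$$
s_t(z)=\sum_{u=1}^t\langle x_u,z(v_u)\rangle .
$$
We call $z$ *active* at $v_t$ if
$$
s_u(z)\le\tau_u+2B\quad\text{for all }u<t. \tag{1}
$$
This condition depends only on the node $v_t$ and on the labels of $z$ at its strict ancestors. Every record is active at the root.

**The prior.** Put $\beta_0=2^{-40}$ and $\beta=\beta_0/\alpha^2$. For each $v\in V$ and $j\le\ell$, draw an independent *bias* $p_j(v)\in(-1,1)$ with density proportional to $(1-u^2)^{\beta-1}$. Equivalently, $(1+p_j(v))/2\sim\mathrm{Beta}(\beta,\beta)$.

Given $p$, the population $P_p$ is the law of the following record $Z$. Draw independent signs $W_j(v)\in\{-1,1\}$ with means $p_j(v)$, and set
$$
Z(v)=\begin{cases}W(v),&\text{if $W$ is active at }v,\\ 0,&\text{otherwise.}\end{cases} \tag{2}
$$
Along any path, $Z$ and $W$ have the same scores up to and including the first violation of (1). Hence they are active at the same nodes. We write $W_i$ for the signs behind the sample record $Z_i$. The mechanism sees only $Z_i$.

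**The analyst.** She starts at the root and performs $R$ stages of two rounds each. At stage $t$ she is at node $v_t$ and proceeds as follows.

1. She asks the $\ell$ *label queries* $z\mapsto z_j(v_t)$. She sets $x_{t,j}=1$ if the $j$th answer is nonnegative, and $x_{t,j}=-1$ otherwise.
2. For each $g\in G$, she asks the *threshold query* that equals $1$ if $s_t(z)\ge g$ and $-1$ otherwise. She lets $\tau_t$ be the smallest $g$ with a negative answer, or $\max G$ if there is none.

She then makes the move $(x_t,\tau_t)$. She is deterministic and uses at most $2K\le k$ queries in $2R\le r$ rounds.

### 3.3. Proof of Theorem 1

Given $p$ and a path, define $\mu_t=\sum_{u\le t}\langle x_u,p(v_u)\rangle$, and let $\alpha'=25\alpha/24$. The four lemmas below are proved in Appendix B.

The first shows that the mechanism cannot steer toward small biases.

**Lemma 1.** *With probability at least $1-2^{-K}$, every path has at most $K/4$ pairs $(t,j)$ with $|p_j(v_t)|\le\alpha'$.*

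The second shows that accurate answers give the analyst the information that she lacks.

**Lemma 2.** *Fix $p$, and consider the path of any run that is $\alpha$-accurate for $P_p$. For every $t\le R$:*

1. *$\mu_t-B<\tau_t\le\mu_t+2B$;*
2. *$x_{t,j}=\operatorname{sign}p_j(v_t)$ whenever $|p_j(v_t)|>\alpha'$.*

On the path of the actual run, let $T_i\in\{1,\dots,R\}$ be the last stage $t$ such that $Z_i$ is active at $v_t$. The total centered score of the sample is
$$
\Phi=\sum_{i=1}^n\sum_{t=1}^{T_i}\big\langle x_t,\ Z_i(v_t)-p(v_t)\big\rangle .
$$
The third lemma bounds $\Phi$ from below. It does not assume accuracy.

**Lemma 3.** *For every mechanism and every $\lambda>0$,*
$$
\mathbb P\left[2\beta\mu_R-\Phi\ge\lambda\right]\le\exp\left(-\frac{\lambda^2}{2K(n+2\beta)}\right).
$$

The fourth controls what each record contributes in its last active stage.

**Lemma 4.** *Let $\lambda>0$. With probability at least $1-4^KR^n\exp(-\lambda^2/(2n\ell))$, every path and all $t_1,\dots,t_n\in\{1,\dots,R\}$ satisfy*
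$$
\sum_{i=1}^n\big\langle x_{t_i},\ W_i(v_{t_i})-p(v_{t_i})\big\rangle\le\lambda .
$$

*Proof of Theorem 1.* Let $c_1=3c=\beta_0^2/100$. We first check that
$$
n\le c_1\sqrt K/\alpha\qquad\text{and}\qquad n\le c_1R/\alpha^2. \tag{3}
$$
The first bound follows from $\sqrt k\le2\sqrt K$. For the second, either $R=\lfloor r/2\rfloor\ge r/3$, or $R=\lfloor\sqrt{k/2}\rfloor\ge\sqrt k/3$ and we use $1/\alpha\le1/\alpha^2$.

Put $\Delta=\beta\alpha K=\beta_0K/\alpha$. Let $\mathcal E_1$ be the event of Lemma 1, and let $\mathcal E_2$ be the event of Lemma 4 with $\lambda=\Delta/3$. Suppose that both hold and that the run is $\alpha$-accurate.

**Lower bound of $\mu_R$.** By $\mathcal E_1$ and Lemma 2, at least $3K/4$ of the terms $x_{t,j}p_j(v_t)$ exceed $\alpha'$, and the others are at least $-\alpha'$. Thus $\mu_R\ge\alpha'K/2$, and
$$
2\beta\mu_R\ge\Delta. \tag{4}
$$

**Upper bound of $\Phi$.** Suppose $T_i\ge2$. Since $Z_i$ is active at $v_{T_i}$, condition (1) and Lemma 2 give
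$$
\sum_{t<T_i}\big\langle x_t,Z_i(v_t)-p(v_t)\big\rangle=s_{T_i-1}(Z_i)-\mu_{T_i-1}\le\tau_{T_i-1}+2B-\mu_{T_i-1}\le4B .
$$
If $T_i=1$, this sum is empty. Because $Z_i(v_{T_i})=W_i(v_{T_i})$, the terms with $t=T_i$ add up to at most $\Delta/3$ on $\mathcal E_2$. By (3), $4Bn\le20c_1K/\alpha\le\Delta/3$. Therefore
$$
\Phi\le2\Delta/3. \tag{5}
$$

By (4) and (5), an accurate run requires that $\mathcal E_1$ fails, that $\mathcal E_2$ fails, or that $2\beta\mu_R-\Phi\ge\Delta/3$.

**Probabilities of the three events.** The first has probability at most $2^{-K}$. For the second, the exponent in Lemma 4 is
$$
\Lambda=\frac{\Delta^2}{18n\ell}=\frac{\beta_0^2KR}{18\alpha^2n}.
$$
The second bound in (3) gives $\Lambda\ge100K/18\ge5K$. The first gives $K/\alpha^2\ge n^2/c_1^2$, so $\Lambda\ge\beta_0^2nR/(18c_1^2)\ge2n\ln R$. Hence $\mathcal E_2$ fails with probability at most
$$
4^KR^ne^{-\Lambda}\le4^Ke^{-5K/2}\le2^{-K}.
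$$
For the third event, (3) gives $\alpha^2n+2\beta_0\le3\beta_0R$. The exponent in Lemma 3 is then
$$
\frac{\Delta^2}{18K(n+2\beta)}=\frac{\beta_0^2K}{18(\alpha^2n+2\beta_0)}\ge\frac{\beta_0\ell}{54}\ge\frac{\beta_0\sqrt k}{108},
$$
where we used $\ell\ge\sqrt K\ge\sqrt k/2$.

The run is thus accurate with probability at most $2\cdot2^{-k/4}+e^{-\beta_0\sqrt k/108}\le3e^{-c\sqrt k}$. ∎

## 4. Extension and Discussion

### 4.1. Sample Complexity of Statistical Query Algorithms

A statistical query algorithm (Kearns 1998) with $k$ queries of constant tolerance can be simulated from $\tilde O(\sqrt k)$ samples by a private mechanism. The classical attacks do not exclude a cheaper simulation tailored to the algorithm, because their analyst shares secrets with the population. Theorem 1 does exclude it.

**Corollary 2.** *For every sufficiently large $k$, there is a search problem over distributions that a deterministic algorithm solves with $k$ statistical queries of tolerance $0.9$, while any algorithm that solves it with probability $2/3$ from independent samples needs more than $c\sqrt k$ of them.*

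*Proof.* Take the adversary of Theorem 1 with $r=k$ and $\alpha=0.9$. Call a sequence of answers a solution for $P_p$ if it produces an $\alpha$-accurate run. Running the analyst against any valid statistical query oracle finds a solution. Conversely, an algorithm that finds a solution from samples defines a mechanism, which computes the sequence first and then plays it back. Theorem 1 applies to this mechanism. ∎

### 4.2. The Key Agreement Barrier

The barrier of Nissim et al. (2023) concerns, roughly, attacks in which the analyst ends up knowing a population value that the mechanism cannot estimate. That value is then a secret shared by the sampler and the analyst.

Our analyst never holds such a value, since the mechanism can compute everything she computes. She does not even identify which answer is wrong. The mechanism may misreport a threshold query whose value it knows well. If it reports these queries accurately, it retires its own records and reaches label queries whose values neither party knows. No secret is shared in either case.

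### 4.3. Size of the Domain

We have $|V|\le4^K$ and $|\mathcal X|=3^{\ell|V|}$, so $\log_2\log_2|\mathcal X|\le2k$. The analyst runs in polynomial time, and each query reads at most $K$ labels. A complete record, however, has exponential length. Our theorem therefore does not replace the efficient attack of Nissim et al. (2023) on short records.

Some growth of the domain is unavoidable. At constant accuracy, private multiplicative weights needs only $\tilde O(\sqrt{\log|\mathcal X|}\,\log k)$ samples (Hardt and Rothblum 2010, Bassily et al. 2016). On a prescribed domain, our construction gives $\Omega(\min\{\sqrt k,\sqrt{\log\log|\mathcal X|}\})$. We do not close this gap.

## 5. Conclusion

The $\sqrt k$ cost of adaptivity does not depend on any informational advantage of the analyst. A disclosed prior and a disclosed deterministic analyst already impose it on every mechanism. Improvements in the Bayesian or balanced model must therefore use further structure in the prior, the analyst or the domain.

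Three questions remain. First, does the same bound hold for records of polynomial length? Second, can a public analyst force errors on a constant fraction of the queries, as the analyst of Steinke and Ullman (2015) does? Third, which priors beyond the Dirichlet family permit the nonadaptive rate?

## Appendix A. Some Useful Technical Lemmas

**Lemma A.1 (Kolmogorov and Hoeffding).** *Let $Y_1,\dots,Y_m$ be independent and centered, and let $\lambda>0$. Then*
$$
\mathbb P\Big[\max_{t\le m}\Big|\sum_{i\le t}Y_i\Big|\ge\lambda\Big]\le\lambda^{-2}\sum_{i\le m}\operatorname{Var}(Y_i).
$$
*If each $Y_i$ lies in an interval of length $2$, then also $\mathbb P[\sum_iY_i\ge\lambda]\le e^{-\lambda^2/(2m)}$.*

**Lemma A.2 (Marchal and Arbel 2017).** *If $U\sim\mathrm{Beta}(a,b)$ with $a,b>0$, then for every $\theta\in\mathbb R$,*
$$
\mathbb E\,e^{\theta(U-\mathbb EU)}\le\exp\left(\frac{\theta^2}{8(a+b+1)}\right).
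$$

## Appendix B. Omitted Proofs in Section 3

### B.1. Proof of Lemma 1

The density of a bias is
$$
\frac{\Gamma(\beta+1/2)}{\sqrt\pi\,\Gamma(\beta)}\,(1-u^2)^{\beta-1}.
$$
Log-convexity of the Gamma function gives $\Gamma(\beta+1/2)\le\sqrt{\Gamma(\beta)\Gamma(\beta+1)}=\sqrt\beta\,\Gamma(\beta)$. For $|u|\le\alpha'\le15/16$, we have $(1-u^2)^{\beta-1}\le(1-u^2)^{-1}\le9$. Hence
$$
\mathbb P\big[|p_j(v)|\le\alpha'\big]\le18\alpha'\sqrt{\beta/\pi}\le11\sqrt{\beta_0}\le2^{-16}.
$$
The $K$ biases on a fixed path are independent. By a union bound over subsets, more than $K/4$ of them lie in $[-\alpha',\alpha']$ with probability at most $2^K\cdot2^{-4K}=8^{-K}$. Summing over at most $4^K$ paths proves the lemma. ∎

### B.2. Proof of Lemma 2

Fix $p$ and the run. The path and all queries are then fixed, and probabilities below refer only to a fresh pair $(W,Z)$ drawn as in (2).

Call $W$ *typical* if $|s_t(W)-\mu_t|\le B$ for all $t\le R$. The nodes $v_1,\dots,v_R$ are distinct, so these differences are partial sums of $K$ independent centered variables of variance at most $1$. By Lemma A.1, $W$ is typical with probability at least $1-K/B^2=24/25$.

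We show by induction on $t$ that every typical $W$ is active at $v_t$, and prove both claims along the way. Every record is active at $v_1$.

Suppose that every typical $W$ is active at $v_t$. For such $W$,
$$
s_t(Z)=s_t(W)\in[\mu_t-B,\ \mu_t+B].
$$
If $g\le\mu_t-B$, the threshold query at $g$ has value at least $24/25-1/25>0.9$, so its answer is positive. If $g>\mu_t+B$, its value is below $-0.9$, so its answer is negative. The interval $(\mu_t+B,\mu_t+2B]$ contains a multiple of $B$, which belongs to $G$ because $|\mu_t|\le K$. Thus $\mu_t-B<\tau_t\le\mu_t+2B$, which is the first claim.

Every typical $W$ now satisfies $s_t(W)\le\mu_t+B<\tau_t+2B$. If $t<R$, it is therefore active at $v_{t+1}$, which completes the induction step.

Finally, activity at $v_t$ is independent of $W(v_t)$. The $j$th label query thus has value $\mathbb P[W\text{ is active at }v_t]\cdot p_j(v_t)$, and this probability is at least $24/25$. If $|p_j(v_t)|>\alpha'$, the value exceeds $\alpha$ in magnitude, so an accurate answer has the sign of $p_j(v_t)$. This is the second claim. ∎

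### B.3. Proof of Lemma 3

**The likelihood.** Let $A(z)$ be the set of nodes at which $z$ is active. It contains the root and is closed under taking ancestors. Activity at a node depends only on labels at its strict ancestors. By induction on depth, any $w$ that agrees with $z$ on $A(z)$ therefore has $A(w)=A(z)$.

It follows that, for each $z$ that (2) can produce, $Z=z$ holds exactly when $W$ agrees with $z$ on $A(z)$. Hence
$$
P_p(z)=\prod_{v\in A(z)}\ \prod_{j=1}^\ell\frac{1+p_j(v)z_j(v)}2. \tag{6}
$$
The set $A(z)$ does not depend on $p$.

**The posterior.** Let $\mathcal F$ be the $\sigma$-field generated by $Z_1,\dots,Z_n$ and the mechanism's coins. The coins are independent of $p$ and the sample. The analyst is deterministic and sees only the answers, so the whole path is $\mathcal F$-measurable.

Let $m(v)$ be the number of sample records active at $v$, and let $m_j^\pm(v)$ be the number whose $j$th label at $v$ equals $\pm1$. By (6), the biases are independent given $\mathcal F$, with
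$$
\frac{1+p_j(v)}2\sim\mathrm{Beta}\big(\beta+m_j^+(v),\ \beta+m_j^-(v)\big).
$$
In particular, $\mathbb E[p_j(v)\mid\mathcal F]=(m_j^+(v)-m_j^-(v))/(m(v)+2\beta)$. Define
$$
\xi(v)=\big(m(v)+2\beta\big)\,p(v)-\sum_{i=1}^nZ_i(v)\ \in\mathbb R^\ell .
$$
Given $\mathcal F$, the coordinates $\xi_j(v)$ are independent and centered. Each is $2(m(v)+2\beta)$ times a centered Beta variable, so Lemma A.2 gives
$$
\mathbb E\big[e^{\theta\xi_j(v)}\mid\mathcal F\big]\le\exp\left(\frac{\theta^2(m(v)+2\beta)^2}{2(m(v)+2\beta+1)}\right)\le\exp\left(\frac{\theta^2(n+2\beta)}2\right). \tag{7}
$$

**The tail bound.** Record $Z_i$ is active at $v_t$ exactly when $t\le T_i$, and $Z_i(v_t)=0$ otherwise. Therefore
$$
\sum_{t=1}^R\langle x_t,\xi(v_t)\rangle=2\beta\mu_R-\Phi .
$$
Given $\mathcal F$, the left side is a sum of $K$ distinct variables $\xi_j(v_t)$ with fixed signs. By (7) and Markov's inequality, for every $\theta>0$,
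$$
\mathbb P[2\beta\mu_R-\Phi\ge\lambda\mid\mathcal F]\le\exp\left(-\theta\lambda+\frac{\theta^2K(n+2\beta)}2\right).
$$
Choose $\theta=\lambda/(K(n+2\beta))$ and take expectations. ∎

### B.4. Proof of Lemma 4

Condition on $p$, and fix a path and indices $t_1,\dots,t_n$. The sum consists of $n\ell$ independent centered terms, one for each record and coordinate, each lying in an interval of length $2$. By Lemma A.1, it exceeds $\lambda$ with probability at most $\exp(-\lambda^2/(2n\ell))$. A union bound over at most $4^K$ paths and $R^n$ choices of indices proves the lemma. ∎
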